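# Sequential design and uniform estimation of analytic functions on the whole line

Claude

*Autonomous unpublished manuscript*

A function from a known class of square-integrable functions, analytic in a strip around the real axis, is observed in Gaussian noise of known variance. The design may be sequential, but no interval $[-R,R]$ may receive more than $2R/h+1$ observations. We find the exact asymptotics, as $h\to0$, of the minimax risk in the uniform norm on the whole line. This risk is of order $h^{1/2}\log(1/h)$, whereas no procedure with a bounded number of sampling rounds is uniformly consistent. On intervals of length $h^{-\tau}$, $0<\tau<\infty$, we obtain the exact constants for linear estimators, for fixed designs and for sequential designs. Linear estimators are not asymptotically minimax there, and sequential design improves the constant if and only if $\tau>1/3$. For longer intervals the number of rounds required is determined up to an additive constant. Corresponding results are proved for each derivative.

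*Keywords:* analytic function; asymptotically minimax estimator; nonparametric regression; sequential design; uniform norm

## 1. Introduction

Exact asymptotic constants for nonparametric regression in the uniform norm were first obtained by Korostelev (1993) and Donoho (1994), for Hölder classes. Golubev, Levit and Tsybakov (1996) found such a constant for a class $\mathcal A_\gamma(L)$ of functions analytic in a strip of half-width $\gamma$. Their observations are

$$y_j=f(jh)+\xi_j,\qquad j=0,\pm1,\pm2,\dots,\tag{1.1}$$

with independent $N(0,\sigma^2)$ errors. Writing $Q=L/(\sigma^2h)$, they showed that the minimax uniform error on $[0,1]$ is equivalent to $\{\sigma^2h\log Q\,\log\log Q/(\pi\gamma)\}^{1/2}$ as $h\to0$, and that a linear estimator attains it. Integral losses for analytic classes were later treated by Guerre and Tsybakov (1998), and unknown smoothness by Lepski and Levit (1998).

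In (1.1) both the function and the data live on the whole line, yet the loss is confined to a bounded interval. We ask whether this restriction can be removed, using no more observations than (1.1) does. The obstacle is that the class is translation invariant, so a function can be moved far away and hidden among the large values of the noise. On the other hand, the class is defined by an $L_2$ bound, so a function can be rough in only a limited number of places.

The answer depends on how the observations are collected. With any fixed design, or any design using a bounded number of rounds, the minimax error on the line does not tend to zero. It tends to one half of the error of the estimator $\bar f\equiv0$. If the number of rounds is unrestricted, the minimax error on the line is equivalent to

$$\frac{\sigma}{2}\Big(\frac h{\pi\gamma}\Big)^{1/2}\log Q .$$

This exceeds the error on $[0,1]$ by less than a logarithmic factor. To attain it, one repeats the measurements wherever the estimator of Golubev *et al.* (1996) disagrees with its smoother versions.

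We also describe the passage from bounded intervals to the line. On an interval of length $Q^\tau$, $0<\tau<\infty$, the rate is again $h^{1/2}\log Q$, and there are three constants to compare: for linear estimators, for fixed designs and for sequential designs. The first is always larger than the second. The second equals the third exactly when $\tau\le1/3$. The third stops growing at $\tau=1/2$. Two rounds suffice for every finite $\tau$. For longer intervals the number of rounds needed grows like the number of logarithms that reduce the length to $Q$.

For the usual smoothness classes on a bounded interval, sequential design is known to bring little. Castro *et al.* (2006) proved that it does not improve the $L_2$ rate on Hölder classes. Bull (2013) proved that it improves the uniform rate on Hölder and Besov classes by at most logarithmic factors, and obtained larger gains under an additional detectability condition.

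The closest results to ours concern sparse vectors. Exact recovery of $s$ non-zero means among $n$ requires, for small $s/n$, a signal-to-noise ratio of about $(2\log n)^{1/2}+(2\log s)^{1/2}$ under non-sequential sampling (Genovese *et al.* 2012; Butucea *et al.* 2018). Under sequential sampling the dependence on $n$ disappears (Malloy and Nowak 2014; see also Haupt *et al.* 2011 and Castro 2014). Iterated-logarithm counts of rounds occur in selection problems (Agarwal *et al.* 2017), and non-compactness is a known obstacle to non-adaptive randomized approximation (Kunsch *et al.* 2024). These mechanisms underlie our results. Here, however, no sparsity level is given. The number of rough places is tied to their bandwidth, both are unknown, and the constants come from the least favourable balance between them. Our lower bounds also cover designs with arbitrary real sampling points.

Two further ideas are borrowed. The comparison of estimators with different bandwidths follows Lepski *et al.* (1997), and the product form of the lower bounds follows Korostelev (1993). That linear estimators can lose when the norms of the class and of the loss differ is familiar from Besov classes (Donoho and Johnstone 1998).

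## 2. Main results

Let $\mathcal A_\gamma(L)$ be the set of continuous real functions $f\in L_2(\mathbb R)$ whose Fourier transform $\hat f(t)=\int e^{itx}f(x)\,dx$ satisfies

$$\frac1{2\pi}\int\cosh^2(\gamma t)\,|\hat f(t)|^2\,dt\le L .\tag{2.1}$$

The positive numbers $\gamma,L,\sigma$ are fixed and known. We estimate $f^{(m)}$ for a fixed integer $m\ge0$. Put

$$Q=\frac L{\sigma^2h},\qquad \ell=\log Q,\qquad \kappa=2m+1,\qquad \Psi=\Big(\frac{2\sigma^2h\,\ell^{\kappa+1}}{\pi\kappa(2\gamma)^\kappa}\Big)^{1/2}.$$

For $m=0$ this gives $\Psi=\sigma\{h/(\pi\gamma)\}^{1/2}\log Q$.

A *design* proceeds in rounds $1,2,\dots$. In each round a finite or countable family of real points, with repetitions allowed, is chosen as a measurable function of the observations from earlier rounds. At each chosen point $x$ we observe $y=f(x)+\xi$, with a new independent $N(0,\sigma^2)$ error. Let $N(R)$ be the number of observations made in $[-R,R]$ in all rounds together. We require that, whatever values are observed,

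$$N(R)\le 2R/h+1,\qquad R\ge0.\tag{2.2}$$

The lattice (1.1) is a one-round design satisfying (2.2).

A *procedure* is a design together with an estimator $\bar f(x)$ of $f^{(m)}(x)$, jointly measurable in $x$ and the data. Let $\mathcal P_s$ be the set of procedures with at most $s$ rounds, and $\mathcal P_\infty$ the set of all procedures. Thus $\mathcal P_1$ corresponds to fixed designs. Let $\mathcal P_{\rm lin}\subset\mathcal P_1$ consist of the procedures with $\bar f(x)=\sum_j\lambda_j(x)y_j$, where the weights are non-random and $\sum_j\lambda_j^2(x)<\infty$.

Throughout, the loss $w:[0,\infty)\to[0,\infty)$ is non-decreasing, continuous at $1$, and $O(e^{\alpha x^2})$ for some $\alpha>0$. Write $\|\cdot\|_T$ for the uniform norm on $[-T,T]$, with $T=\infty$ denoting the whole line. The minimax risk with normalization $\psi$ is

$$\mathcal R(\mathcal P,T,\psi)=\inf_{\mathcal P}\ \sup_{f\in\mathcal A_\gamma(L)}\mathrm E_f\,w\big(\|\bar f-f^{(m)}\|_T/\psi\big).$$

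We let $T=T_h$ depend on $h$, and assume that

$$\frac{\log T}{\log Q}\to\tau\in(0,\infty],\qquad h\to0.\tag{2.3}$$

The choice $T=\infty$ is allowed and corresponds to $\tau=\infty$. Define

$$c_{\rm lin}(\tau)=\sqrt\tau,\qquad c_{\rm fix}(\tau)=\max_{0\le\nu\le\tau\wedge1}(1-\nu)^{\kappa/2}\,\frac{\sqrt\tau+\sqrt\nu}2,\qquad c_{\rm seq}(\tau)=\max_{0\le\nu\le\tau\wedge1}(1-\nu)^{\kappa/2}\sqrt\nu .$$

All our procedures are built from the kernels used by Golubev *et al.* (1996),

$$K(x,A)=\frac{\sin\{x\operatorname{arcosh}(2A+1)/(2\gamma)\}}{2\gamma(1+A^{-1})^{1/2}\sinh\{\pi x/(2\gamma)\}},\qquad \hat K(t,A)=\frac{A}{A+\cosh^2\gamma t}.\tag{2.4}$$

**Theorem 2.1.** *Let (2.3) hold with $\tau<\infty$. Then*

$$\lim_{h\to0}\mathcal R\big(\mathcal P_{\rm lin},T,c_{\rm lin}(\tau)\Psi\big)=\lim_{h\to0}\mathcal R\big(\mathcal P_1,T,c_{\rm fix}(\tau)\Psi\big)=w(1).$$

*Both limits are attained with the design (1.1), the first by the estimator $h\sum_jK^{(m)}(x-jh,Q)y_j$.*

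**Theorem 2.2.** *Let (2.3) hold, with $\tau\le\infty$ and $T\le\infty$. Then*

$$\lim_{h\to0}\mathcal R\big(\mathcal P_\infty,T,c_{\rm seq}(\tau)\Psi\big)=w(1).$$

*In particular, on the whole line the constant is $c_{\rm seq}(\infty)=\{\kappa^\kappa/(\kappa+1)^{\kappa+1}\}^{1/2}$, which equals $1/2$ for $m=0$.*

To count rounds, define $Q_0=Q$ and $Q_{s+1}=\exp Q_s$. We also need the a priori bound

$$M=\sup_{f\in\mathcal A_\gamma(L)}\|f^{(m)}\|_\infty=\Big(\frac L{2\pi}\int\frac{t^{2m}\,dt}{\cosh^2\gamma t}\Big)^{1/2},$$

which follows from the Cauchy–Schwarz inequality. For $m=0$ it is $\{L/(\pi\gamma)\}^{1/2}$.

**Theorem 2.3.** *Let $s=s_h$ be a positive integer, which may depend on $h$.*

(i) *If (2.3) holds, $s\ge2$ and $\log T=O(\log Q_{s-2})$, then $\mathcal R(\mathcal P_s,T,c_{\rm seq}(\tau)\Psi)\to w(1)$ as $h\to0$. In particular, two rounds suffice when $\tau<\infty$.*

(ii) *If $T\ge Q_{s+1}$, and in particular if $T=\infty$, then $\mathcal R(\mathcal P_s,T,M/2)\to w(1)$ as $h\to0$.*

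**Remark 2.1.** The maximum in $c_{\rm seq}$ is attained at $\nu=\tau\wedge(2m+2)^{-1}$. The maximum in $c_{\rm fix}$ is attained only at $\nu=\tau\wedge u^2$, where $u$ is the positive root of $(\kappa+1)u^2+\kappa\sqrt\tau\,u=1$. It follows that

$$c_{\rm seq}(\tau)\le c_{\rm fix}(\tau)<c_{\rm lin}(\tau),\qquad 0<\tau<\infty,$$

with equality on the left if and only if $\tau\le1/(4m+3)$. As $\tau\to\infty$, the ratio $c_{\rm fix}/c_{\rm lin}$ tends to $1/2$. For $m=0$ we have $u=(\sqrt{\tau+8}-\sqrt\tau)/4$, and the constants are as follows.

| | $0<\tau\le1/3$ | $1/3<\tau\le1/2$ | $\tau>1/2$ |
|---|---|---|---|
| $c_{\rm lin}$ | $\sqrt\tau$ | $\sqrt\tau$ | $\sqrt\tau$ |
| $c_{\rm fix}$ | $\sqrt{\tau(1-\tau)}$ | $\frac12(\sqrt\tau+u)\sqrt{1-u^2}$ | $\frac12(\sqrt\tau+u)\sqrt{1-u^2}$ |
| $c_{\rm seq}$ | $\sqrt{\tau(1-\tau)}$ | $\sqrt{\tau(1-\tau)}$ | $1/2$ |

All three are equivalent to $\sqrt\tau$ as $\tau\to0$. Formally putting $\tau=\log\ell/\ell$ in $\sqrt\tau\,\Psi$ gives the error found by Golubev *et al.* (1996) on $[0,1]$.

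**Remark 2.2.** The variable $\nu$ has a simple interpretation. The class contains functions with about $Q^\nu$ separate peaks of height of order $\Psi$ and bandwidth $(1-\nu)\ell/(2\gamma)$. More peaks therefore means wider peaks, each of which is easier to measure. A fixed design has to avoid both missing one of $Q^\nu$ peaks and reporting a false one among $Q^\tau$ places. A sequential design can re-examine the false ones at negligible cost.

**Remark 2.3.** Suppose that $Q_j\le T<Q_{j+1}$ with $j\ge2$. By Theorem 2.3, $j-1$ rounds do not even give consistency, while $j+3$ rounds give the exact constant of Theorem 2.2.

**Remark 2.4.** For finite $T$, the lower bounds use (2.2) only for $R\ge T$. They therefore apply to every design with at most $2T/h$ observations in total, placed anywhere. On the whole line they remain valid if (2.2) is imposed only for $R\ge R_h$, however large $R_h$ is.

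## 3. Proofs of the theorems

Below, $C$ denotes constants that do not depend on $h$, $f$, the design or the location. They may depend on auxiliary parameters that are fixed before $h\to0$. Inequalities are asserted for all sufficiently small $h$, uniformly in the same sense. Note that $\Psi^2\asymp\ell^{\kappa+1}/Q$.

We begin with two lemmas for the upper bounds. Fix an integer $J\ge3$ and put

$$\eta=1/J,\qquad \nu_i=i\eta,\qquad A_i=Q^{1-\nu_i},\qquad v_i=(1+\eta)^2(1-\nu_i)^\kappa\le2,\qquad 0\le i\le J.$$

Let $K_i=K(\cdot,A_i)$. Suppose that $y_j=f(jh')+\xi_j$ is observed for all $j$, where $h'=h$ or $h'=(1+\eta)h$. Call $[k,k+1]$ *cell* $k$, and write $\|\cdot\|_{(k)}$ for the uniform norm on it. On cell $k$ define

$$\tilde f_i(x)=h'\sum_{j:\,|jh'-k|\le\ell^2}K_i^{(m)}(x-jh')\,y_j\quad(i<J),\qquad \tilde f_J(x)=0.\tag{3.1}$$

At an integer point either adjacent cell may be used. Write $\tilde f_i-f^{(m)}=\beta_i+Z_i$, where $\beta_i$ is the bias and $Z_i$ is a centred Gaussian process. In particular, $\beta_J=-f^{(m)}$ and $Z_J=0$. Lemmas 3.1 and 3.2 also hold, with the same proofs, if the sum in (3.1) is not truncated.

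**Lemma 3.1.** *For $i<J$, all $k$ and all $z\ge0$,*

$$P\{\|Z_i\|_{(k)}>z\Psi\}\le C\ell\,Q^{-z^2/v_i}.$$

*Proof.* Suppose that $g_1,g_2$ satisfy $\int e^{2\gamma|t|}|\hat g(t)|^2dt\le CQ^2$. By the Cauchy–Schwarz inequality, the Fourier transform of $g_1g_2$ is at most $CQ^2e^{-\gamma|t|}$ in modulus. Poisson's summation formula then gives

$$h'\sum_j g_1(jh')g_2(jh')=\int g_1g_2+O(Q^2e^{-2\pi\gamma/h'}).\tag{3.2}$$

This applies to $f\in\mathcal A_\gamma(L)$ and to $K_i^{(q)}(x-\cdot)$, $q\le m+1$, because $\hat K_i(t)\le4Qe^{-2\gamma|t|}$. By (2.4) and dominated convergence,

$$\frac1{2\pi}\int t^{2q}\hat K_i^2(t)\,dt=\frac{1+o(1)}{\pi(2q+1)}\Big(\frac{(1-\nu_i)\ell}{2\gamma}\Big)^{2q+1}.$$

Taking $q=m$ and $q=m+1$, we obtain for $Z=Z_i$

$$\operatorname{var}Z(x)\le\omega^2:=(1+\eta)^{3/2}(1-\nu_i)^\kappa\,\frac{\Psi^2}{2\ell},\qquad \operatorname{var}Z'(x)\le C\ell^2\omega^2 .$$

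For real $\lambda$, the supremum of $e^{\lambda Z}$ over the cell is at most $\int_k^{k+1}(1+|\lambda Z'|)e^{\lambda Z}dx$. Moreover,

$$\mathrm E\,|Z'|e^{\lambda Z}=e^{\lambda^2\operatorname{var}Z/2}\,\mathrm E\,|Z'+\lambda\operatorname{cov}(Z,Z')|\le C\ell\omega(1+|\lambda|\omega)e^{\lambda^2\omega^2/2}.$$

Markov's inequality with $\lambda=\pm u/\omega$ yields

$$P\{\|Z\|_{(k)}>u\omega\}\le C\ell(1+u^2)e^{-u^2/2}\le C\ell\exp\{-u^2/(2\sqrt{1+\eta})\}.$$

It remains to put $u=z\Psi/\omega$. □

The next lemma says that strong smoothing is harmless on all but a limited number of cells.

**Lemma 3.2.** *Let $f\in\mathcal A_\gamma(L)$. Then $\|\beta_0\|_{(k)}\le\eta\Psi$ for every $k$. Let $\iota_k$ be the largest $i\le J$ such that $\|\beta_j\|_{(k)}\le\eta\Psi$ for all $j\le i$. Then*

$$\#\{k:\iota_k<i\}\le Q^{\nu_i},\qquad 1\le i\le J.$$

*Proof.* Put $\beta_i^*=(K_i*f-f)^{(m)}$ for $i<J$, and $\beta_J^*=-f^{(m)}$. The function $f$ is uniformly bounded, and $|K_i^{(m)}(x)|\le C\ell^me^{-\pi|x|/(2\gamma)}$ for $|x|\ge1$. Together with (3.2), this gives $\beta_i=\beta_i^*+o(\Psi)$ uniformly.

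For $i<J$ and $q=0,1$, relations (2.1) and (2.4) give

$$\|(\beta_i^*)^{(q)}\|_2^2\le L\sup_t\frac{t^{2(m+q)}\cosh^2\gamma t}{(A_i+\cosh^2\gamma t)^2}\le\frac{C\ell^{2(m+q)}}{A_i}.$$

For the last step, bound $\cosh^2\gamma t/(A_i+\cosh^2\gamma t)^2$ by $1/(4A_i)$ when $|t|\le\ell/\gamma$, and by $\cosh^{-2}\gamma t$ otherwise. The resulting estimate also holds for $i=J$, since $A_J=1$. Therefore

$$\sum_k\|\beta_i^*\|_{(k)}^2\le\|\beta_i^*\|_2^2+2\|\beta_i^*\|_2\|(\beta_i^*)'\|_2\le\frac{C\ell^\kappa}{A_i}\le\frac{C\Psi^2Q^{\nu_i}}{\ell}.$$

Hence $\|\beta_i\|_{(k)}>\eta\Psi$ for at most $CQ^{\nu_i}/\ell$ cells. For $i=0$ this number is less than one. Summing over the indices up to $i$ proves the second assertion. □

We say that a family of procedures has *level* $a$ if, uniformly in $f\in\mathcal A_\gamma(L)$ and $z\ge0$,

$$P_f\{\|\bar f-f^{(m)}\|_T>(a+z)\Psi\}\le o(1)\,Q^{-z^2/8}.$$

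Its maximal risk with normalization $c\Psi$ is then at most

$$w(a/c)+o(1)\sum_{j\ge0}w\big((a+j+1)/c\big)Q^{-j^2/8}=w(a/c)+o(1).$$

Since $w$ is continuous at $1$, an upper bound with constant $c$ follows once we have levels tending to $c$ as $J\to\infty$.

For the lower bounds, a procedure will also be run with bounded regression functions outside the class. Sums without limits extend over all observed pairs $(x,y)$. If $|g(x)|\le C/(1+|x|)$, then by (2.2) the quantity $I[g]=\sigma^{-2}\sum g^2(x)$ has a non-random bound. Given the earlier rounds, each round is a Gaussian shift experiment, and the successive products of the likelihood ratios form an $L_2$-bounded martingale. Thus

$$\frac{dP_{f+g}}{dP_f}=\exp\Big\{\sigma^{-2}\sum g(x)(y-f(x))-\tfrac12I[g]\Big\}.\tag{3.3}$$

The same formula holds for the first $t$ rounds. If $I[g]\le D$ for all outcomes, the second moment of (3.3) under $P_f$ is at most $e^D$. Consequently the total variation distance between $P_{f+g}$ and $P_f$ tends to zero with $D$.

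Let $T<\infty$ satisfy (2.3), and fix $0<\delta\le1/2$. Divide $[-T,T]$ into $n=\lceil T^{1-\delta}\rceil$ blocks of length $d=2T/n\asymp T^\delta$. The *core* $B_k$ of block $k$ consists of its points at distance more than $\sqrt d$ from both of its ends. The union $B$ of the cores has measure $(2+o(1))T$.

Let $G$ be a bounded smooth function, possibly depending on $h$, such that for every $q$

$$|G(x)|+|G^{(m)}(x)|\le C_q|x|^{-q},\qquad|x|\ge1.\tag{3.4}$$

Put $G^\circ=G\,\mathbf 1_{[-\sqrt d,\sqrt d]}$. For $u_k\in B_k$ and real $c_k$, consider

$$f=\sum_kc_kG(\cdot-u_k),\qquad f^\circ=\sum_kc_kG^\circ(\cdot-u_k).\tag{3.5}$$

Define

$$S(u)=\sigma^{-2}\sum G^\circ(x-u)\,y,\qquad I(u)=I[G^\circ(\cdot-u)].$$

The terms of $f^\circ$ have disjoint supports, so (3.3) gives

$$\frac{dP_{f^\circ}}{dP_0}=\prod_k\exp\{c_kS(u_k)-\tfrac12c_k^2I(u_k)\}.\tag{3.6}$$

Also $\int_BI(u)\,du\le\sigma^{-2}N(T)\|G\|_2^2$. Hence, for every design and every outcome,

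$$\frac1{|B|}\int_BI(u)\,du\le(1+o(1))\frac{\|G\|_2^2}{\sigma^2h}.\tag{3.7}$$

**Lemma 3.3.** *Uniformly over all designs, all $u_k\in B_k$ and all $|c_k|\le Q$, the total variation distance between $P_f$ and $P_{f^\circ}$ tends to zero, and $f^{(m)}(u_k)=c_kG^{(m)}(0)+o(\Psi)$.*

*Proof.* Each of $n,Q,T$ is bounded by a fixed power of $d$. If $|x-u_k|>\sqrt d$, then $T+|x|\le3T|x-u_k|$. So (3.4), with $q$ large, gives

$$|f(x)-f^\circ(x)|\le\frac{C\,nQT\,d^{-q/2}}{T+|x|}\le\frac1{Q(T+|x|)}.$$

By (2.2),

$$\sum(T+|x|)^{-2}=2\int_0^\infty\frac{N(R)\,dR}{(T+R)^3}\le\frac C{Th}.$$

Therefore $I[f-f^\circ]\le C/(QT)\to0$, which proves the first assertion. The remainder in the second assertion is at most $CnQd^{-q/2}=o(\Psi)$. □

**Lemma 3.4.** *Let $0\le\nu<1$ and $0<V<(1-\nu)^\kappa$. There exist $\epsilon\in(0,1/2)$ and functions $G=G_h$, satisfying (3.4) and $G^{(m)}(0)=\Psi$, with the following properties.*

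(i) *The function $f$ in (3.5) belongs to $\mathcal A_\gamma(L)$ whenever $\sum_kc_k^2\le Q^{\nu+\epsilon}$.*

(ii) *For every design and every outcome, the set $U=\{u\in B:I(u)\le2\ell/V\}$ has measure at least $\epsilon T$.*

*Proof.* Choose $\epsilon>0$ so small that $(1+\epsilon)^3V\le(1-\nu-2\epsilon)^\kappa$. The function with Fourier transform $\pi\kappa(it)^m\mathbf 1_{[-1,1]}(t)$ has $m$th derivative $1$ at the origin and squared $L_2$-norm $\pi\kappa$. Smoothing the cut-off, we obtain a real Schwartz function $g$ with spectrum in $[-1,1]$, with $g^{(m)}(0)=1$ and $\|g\|_2^2\le(1+\epsilon)\pi\kappa$. Put

$$W=(1-\nu-2\epsilon)\frac{\ell}{2\gamma},\qquad G(x)=\Psi W^{-m}g(Wx).$$

Then (3.4) holds, and

$$\frac{\|G\|_2^2}{\sigma^2h}\le\frac{2\ell(1+\epsilon)}{(1-\nu-2\epsilon)^\kappa}\le\frac{2\ell}{(1+\epsilon)^2V}.$$

By (3.7) and Markov's inequality, $|U|\ge\epsilon|B|/(1+\epsilon)\ge\epsilon T$. This proves (ii).

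The autocorrelation of $g$ is a Schwartz function, and $|u_k-u_l|\ge|k-l|\sqrt d$. Bounding the row sums of the Gram matrix gives $\|f\|_2^2\le2\|G\|_2^2\sum_kc_k^2$. The left-hand side of (2.1) is thus at most

$$e^{2\gamma W}\|f\|_2^2\le Q^{1-\nu-2\epsilon}\cdot\frac{C\ell}Q\cdot Q^{\nu+\epsilon}=o(1),$$

which proves (i). □

The last two lemmas will be used as follows. Take $G$ from Lemma 3.4, and put

$$X(u)=\bar f(u)/\Psi,\qquad \mathcal E=\Big\{\max_k|X(u_k)-c_k|<a\Big\}.$$

Consider a prior on $(c_k,u_k)$ under which $\sum_kc_k^2\le Q^{\nu+\epsilon}$ with probability tending to one. Suppose that, with data drawn from $P_{f^\circ}$, the probability of $\mathcal E$ tends to zero. Then for every $a'<a$,

$$\sup_{f\in\mathcal A_\gamma(L)}P_f\{\|\bar f-f^{(m)}\|_T\ge a'\Psi\}\to1 .$$

The maximal risk with normalization $c\Psi$ is then at least $w(a'/c)-o(1)$. So a lower bound with constant $c$ follows if $P(\mathcal E)\to0$, uniformly over the procedures considered, for values of $a$ arbitrarily close to $c$.

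**Proof of Theorem 2.1.** *Upper bounds.* Take $h'=h$. At most $Q^{\tau+\eta}$ cells meet $[-T,T]$. By Lemmas 3.1 and 3.2, the estimator $\tilde f_0$, truncated or not, has level $\eta+\{v_0(\tau+2\eta)\}^{1/2}$. This tends to $\sqrt\tau$ as $J\to\infty$.

For the nonlinear estimator, put

$$a_i=\{v_i(\nu_i\wedge\tau+2\eta)\}^{1/2},\qquad \bar a_i=\{v_i(\tau+2\eta)\}^{1/2},\qquad a^*=\max_{0\le i\le J}\frac{a_i+\bar a_i}2,\qquad t_i=a^*-a_i\ge0.$$

Set $F_J(x)=0$. For $i=J-1,\dots,0$, let $F_i(x)$ be the point of the interval

$$[\tilde f_i(x)-t_i\Psi,\ \tilde f_i(x)+t_i\Psi]$$

nearest to $F_{i+1}(x)$. The estimator is $F_0$.

If $F'$ is the projection of $F$ on $[y-t,y+t]$, then for every $\theta$

$$|F'-\theta|\le\max\{|F-\theta|,\ |y-\theta|-t\}.$$

Apply this repeatedly with $\theta=f^{(m)}(x)$. For every $i\le J$ we obtain

$$|F_0(x)-\theta|\le\max\Big\{|\tilde f_i(x)-\theta|+t_i\Psi,\ \max_{j<i}\big(|\tilde f_j(x)-\theta|-t_j\Psi\big)\Big\}.\tag{3.8}$$

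By Lemma 3.2, for $i<J$ at most $Q^{\nu_i\wedge\tau+\eta}$ cells meeting $[-T,T]$ have $\iota_k=i$. By Lemma 3.1, outside an event of probability $C\ell Q^{-\eta}Q^{-z^2/2}$, every cell meeting $[-T,T]$ satisfies

$$\|Z_{\iota_k}\|_{(k)}\le(a_{\iota_k}+z)\Psi,\qquad \|Z_j\|_{(k)}\le(\bar a_j+z)\Psi\quad(j<J).$$

Use (3.8) with $i=\iota_k$. All the biases involved are at most $\eta\Psi$, while $a_i+t_i=a^*$ and $\bar a_j-t_j\le a^*$. Hence $F_0$ has level $a^*+\eta$, which tends to $c_{\rm fix}(\tau)$ as $J\to\infty$.

*Lower bounds.* Fix $0<\tau'<\tau$, and choose $\delta$ so that $n/Q^{\tau'}\to\infty$. For a fixed design the set $U$ of Lemma 3.4 is non-random, and it meets at least $\epsilon T/d=\epsilon n/2$ cores. Choose one point $u_k\in U$ in each of these cores and discard the other blocks. The number $n'$ of remaining blocks satisfies $Q^{\tau'}\le n'\le Q^{\tau+1}$.

Consider first a linear estimator. Take $\nu=0$, $V<1$ and $a<\sqrt{V\tau'}$. Under $P_{f^\circ}$ the vector $X=(X(u_k))_k$ is Gaussian. Its covariance does not depend on $c=(c_k)_k$, and its mean is $Hc$, where

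$$H_{kl}=\Psi^{-1}\sum_j\lambda_j(u_k)G^\circ(x_j-u_l)=\operatorname{cov}(X(u_k),S(u_l)).$$

Here the $x_j$ are the design points. There are two cases.

Suppose that some row $k$ of $H-\mathrm{Id}$ has Euclidean norm greater than $1/\ell$. Choose $c$ proportional to that row, with norm $Q^{\epsilon/2}$. Then $X(u_k)-c_k$ is normal with mean at least $Q^{\epsilon/2}/\ell$. The probability that it lies in $(-a,a)$ tends to zero, uniformly in its variance.

Otherwise take $c=0$. Every $H_{kk}$ is non-zero, so every $I(u_k)$ is positive. The $S(u_k)$ are independent with variances $I(u_k)\le2\ell/V$. Projecting $X$ on their span gives, in the order of positive semidefinite matrices,

$$\operatorname{cov}X\ge H\operatorname{diag}\{1/I(u_k)\}H^\top\ge\frac V{2\ell}HH^\top .$$

By Anderson's (1955) inequality, increasing the covariance of a centred Gaussian vector cannot increase the probability of a symmetric convex set. Therefore, with $\zeta$ standard Gaussian in $\mathbb R^{n'}$,

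$$P(\mathcal E)\le P\Big\{\max_k|(H\zeta)_k|<a\sqrt{2\ell/V}\Big\}.$$

Now $\max_k|(H\zeta-\zeta)_k|=O_P(\ell^{-1/2})$ and $\max_k|\zeta_k|\ge(1-o_P(1))\sqrt{2\tau'\ell}$. So $P(\mathcal E)\to0$ in this case too. Letting $V\uparrow1$ and $\tau'\uparrow\tau$ proves the lower bound for $\mathcal P_{\rm lin}$.

For an arbitrary estimator, take $0<\nu<\tau'\wedge1$, $V<(1-\nu)^\kappa$ and

$$a=\tfrac12\vartheta\sqrt V(\sqrt{\tau'}+\sqrt\nu),\qquad0<\vartheta<1.$$

Let the $c_k$ be independent, equal to $2a$ with probability $p=Q^\nu/n'$ and to $0$ otherwise. By Markov's inequality, $\sum_kc_k^2\le Q^{\nu+\epsilon}$ with probability tending to one.

On $\mathcal E$ all the $c_k$ are identified correctly from the $X(u_k)$. By (3.6) these are $n'$ independent two-point testing problems. Their Bayes errors are

$$e_k=\int\min\{(1-p)\varphi(z),\,p\varphi(z-\mu_k)\}\,dz,\qquad \mu_k=2a\sqrt{I(u_k)}\le\vartheta\sqrt{2\ell}\,(\sqrt{\tau'}+\sqrt\nu),$$

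where $\varphi$ is the standard normal density. Thus $P(\mathcal E)\le\prod_k(1-e_k)$.

There is a point $z_k$ with $|z_k|\le\vartheta\sqrt{2\ell\tau'}$ and $|z_k-\mu_k|\le\vartheta\sqrt{2\ell\nu}$. Integrating over $[z_k,z_k+1]$ gives

$$n'e_k\ge\min\Big\{\tfrac12Q^{\tau'}\varphi\big(\vartheta\sqrt{2\ell\tau'}+1\big),\ Q^\nu\varphi\big(\vartheta\sqrt{2\ell\nu}+1\big)\Big\}\to\infty .$$

Hence $P(\mathcal E)\to0$. The supremum of the admissible values of $a$ is $c_{\rm fix}(\tau)$. □

**Proof of Theorem 2.2.** *The procedure.* Take $h'=(1+\eta)h$. In the first round, observe the whole lattice $h'\mathbb Z$.

A *replicate* for cell $k$ is one observation at each lattice point within distance $\ell^2$ of $k$. The first replicate of every cell comes from the first round. Later replicates are new observations, used for that cell only. Let $\tilde f_{i,r}$ be the average of (3.1) over the first $r$ replicates. It has bias $\beta_i$, and its stochastic part $Z_{i,r}$ is distributed as $Z_i/\sqrt r$. Lemma 3.1 gives

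$$P\{\|Z_{i,r}\|_{(k)}>z\Psi\}\le C\ell\,Q^{-rz^2/v_i},\qquad i<J.\tag{3.9}$$

Group the cells into *shells* $\mathcal K_b=\{k:2^b\le|k|+1<2^{b+1}\}$, $b\ge0$. Shell $b$ has at most $2^{b+1}$ cells. Define $\tau_b$ by $Q^{\tau_b}=2^b$, and put

$$i_b=\min\{J,\ \max(0,\lfloor J\tau_b\rfloor-1)\},\qquad \bar r_b=\lceil J^2(1+\tau_b)\rceil .$$

Then

$$i_b\ge1\ \Longrightarrow\ \tau_b\ge\nu_{i_b}+\eta\ge2\eta,\qquad\qquad i_b<J\ \Longrightarrow\ \tau_b<\nu_{i_b}+2\eta .\tag{3.10}$$

Finally, let $\rho_1=1$, $\rho_2=\lceil\ell\rceil$, and $\rho_{s+1}=\lceil e^{\rho_s}\rceil$ for $s\ge2$.

After round $s$, a cell $k\in\mathcal K_b$ that is still open has $r=\min(\rho_s,\bar r_b)$ replicates. It is closed if

$$\max_{i\le i_b}\|\tilde f_{i,r}-\tilde f_{0,r}\|_{(k)}\le4\eta\Psi,\tag{3.11}$$

or if $r=\bar r_b$. Otherwise it requests, for the next round, enough replicates to reach $\min(\rho_{s+1},\bar r_b)$.

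If the requests from a shell would raise its total number of additional replicates above $2^b\ell^{-3}$, they are refused and the shell is *abandoned*. On an abandoned shell the estimator is $\tilde f_{0,1}$. On any other cell it is $\tilde f_{0,r}$, where $r$ is the number of replicates when the cell was closed.

*The budget.* Cells with $i_b=0$ are closed at once. If $i_b\ge1$, then $2^b\ge Q^{2\eta}$, so all additional observations for shell $b$ lie in $\{|x|\ge2^{b-1}\}$. A replicate contains at most $3\ell^2/h'$ observations. Hence, for every outcome,

$$N(R)\le\frac{2R}{h'}+1+\sum_{b:\,2^{b-1}\le R}\frac{3\cdot2^b}{\ell h'}\le\frac{2R}{h'}\Big(1+\frac6\ell\Big)+1\le\frac{2R}h+1.$$

*Abandonment is unlikely.* We show that

$$P_f\{\text{shell }b\text{ is abandoned}\}\le2^{-b/2}.\tag{3.12}$$

We may assume $i_b\ge1$, so that $b\ge2\eta\ell$ and $\bar r_b\le Cb$. Imagine all replicates generated in advance. Let $r_k\le\bar r_b$ be the number that cell $k$ would use if no request were refused. The shell is abandoned exactly when $Y=\sum_{k\in\mathcal K_b}(r_k-1)$ exceeds $2^b\ell^{-3}$.

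By Lemma 3.2 and (3.10), at most $\min(2^bQ^{-\eta},Q)$ cells have $\iota_k<i_b$. They contribute to $Y$ at most

$$Cb\min(2^bQ^{-\eta},Q)\le\tfrac14\,2^b\ell^{-3}.$$

For this inequality, use the first term of the minimum if $b\le3\ell$, and use $Q\le2^{b/2}$ if $b>3\ell$.

For a cell with $\iota_k\ge i_b$, condition (3.11) holds as soon as $\|Z_{i,r}\|_{(k)}\le\eta\Psi$ for all $i\le i_b$. The $\rho_s$ are distinct positive integers, and $\rho_{s+1}\le2\ell e^{\rho_s}$. So (3.9) gives

$$\mathrm E_f(r_k-1)\le C\ell\sum_{s\ge1}\rho_{s+1}Q^{-\eta^2\rho_s/2}\le C\ell^2Q^{-\eta^2/2}.$$

It follows that $\mathrm E_fY\le\frac12\,2^b\ell^{-3}$.

The variables $r_k$ and $r_{k'}$ are independent when $|k-k'|>2\ell^2$, so $\operatorname{var}Y\le C2^b\ell^2b^2$. By Chebyshev's inequality, the probability in (3.12) is at most $C\ell^8b^22^{-b}\le Cb^{10}2^{-b}\le2^{-b/2}$.

*The error.* There are three kinds of cell.

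(a) Suppose that cell $k\in\mathcal K_b$ is closed by (3.11), and let $i=\min(\iota_k,i_b)$. The error on this cell is at most

$$5\eta\Psi+\sup_{r\ge1}\|Z_{i,r}\|_{(k)}.$$

The index $i$ is non-random, and the last term vanishes if $i=J$. By Lemma 3.2 and (3.10), a given value $i<J$ occurs for at most

$$Q^{\nu_i+\eta}+4Q^{\nu_i+2\eta}\le5Q^{\nu_i+2\eta}$$

cells of the entire line. Sum (3.9) over these cells and over $r\ge1$. Outside an event of probability $C\ell Q^{-\eta}Q^{-z^2/2}$, all these cells satisfy

$$\sup_r\|Z_{i,r}\|_{(k)}\le\big[\{v_i(\nu_i+3\eta)\}^{1/2}+z\big]\Psi .$$

If the cell meets $[-T,T]$, then $\tau_b\le\tau+\eta$, and so $\nu_i\le\tau$ by (3.10).

(b) Suppose that the cell is closed with $r=\bar r_b$. Its error is at most $\eta\Psi+\|Z_{0,\bar r_b}\|_{(k)}$. By (3.9),

$$P\{\|Z_{0,\bar r_b}\|_{(k)}>(2\eta+z)\Psi\}\le C\ell\,Q^{-2}4^{-b}Q^{-z^2/2}.$$

The sum of these bounds over all cells is at most $C\ell Q^{-2}Q^{-z^2/2}$.

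(c) On an abandoned shell the error is at most $\eta\Psi+\max_{k\in\mathcal K_b}\|Z_{0,1}\|_{(k)}$. By (3.12) and (3.9), the probability that shell $b$ is abandoned and this maximum exceeds $z\Psi$ is at most

$$\big(2^{-b/2}\big)^{3/4}\big(C\ell\,2^bQ^{-z^2/2}\big)^{1/4}\le C\ell\,2^{-b/8}Q^{-z^2/8}.$$

Only shells with $2^b\ge Q^{2\eta}$ can be abandoned. The sum over them is at most $C\ell Q^{-\eta/4}Q^{-z^2/8}$.

Combining the three cases, the procedure has level

$$5\eta+\max\big\{\{v_i(\nu_i+3\eta)\}^{1/2}:\ i<J,\ \nu_i\le\tau\big\}.$$

This tends to $c_{\rm seq}(\tau)$ as $J\to\infty$, which proves the upper bound.

*Lower bound.* If $T=\infty$, replace it by any finite $T\ge e^Q$, which can only decrease the risk. Take $0<\nu<\tau\wedge1$, $V<(1-\nu)^\kappa$ and $0<a<\sqrt{V\nu}$. Choose $\delta$ so that $p=Q^\nu/n\to0$.

The positions must now be random, since a design could concentrate on known ones. Let all the $u_k$ and $c_k$ be independent, with $u_k$ uniform on $B_k$ and

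$$P\{c_k=a\}=P\{c_k=-a\}=p/2,\qquad P\{c_k=0\}=1-p.$$

Again $\sum_kc_k^2\le Q^{\nu+\epsilon}$ with probability tending to one.

By (3.6), the pairs $(c_k,u_k)$ remain independent given the data, whatever the design. Therefore

$$P(\mathcal E\mid\text{data})=\prod_k(1-e_k),\qquad e_k=P\{|X(u_k)-c_k|\ge a\mid\text{data}\}.$$

Let $\pi_k=P\{c_k=0\mid\text{data}\}$. The posterior density of $(c_k,u_k)$ at $(\pm a,u)$ is at least

$$\frac{p\pi_k}{2d}\exp\{\pm aS(u)-\tfrac12a^2I(u)\}.$$

For each $u$, at least one of $|X(u)-a|$ and $|X(u)+a|$ is not less than $a$. Hence

$$e_k\ge\frac{p\pi_k}{2d}\int_{B_k}\exp\{-a|S(u)|-\tfrac12a^2I(u)\}\,du.\tag{3.13}$$

Call $u\in B_k$ *bad* if $\pi_k<1/2$, or if $u\in U$ and $|S(u)|>\ell^{2/3}$. Since $\mathrm E(1-\pi_k)=p$, the first event has probability at most $2p$.

To bound the second, condition on all the parameters and suppose that $c_k=0$. Then $f^\circ$ vanishes on block $k$. By (3.3), $\exp\{tS(u)-t^2I(u)/2\}$ has mean one for every real $t$. Taking $t=\pm V\ell^{-1/3}/2$, and adding the probability that $c_k\ne0$, gives

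$$P\{u\in U,\ |S(u)|>\ell^{2/3}\}\le p+2\exp(-V\ell^{1/3}/4).$$

Thus the set of bad points has expected measure $o(T)$. By Lemma 3.4(ii), with probability tending to one the points of $U$ that are not bad have measure at least $\epsilon T/2$. On that event, (3.13) and $T/d=n/2$ yield

$$\sum_ke_k\ge\frac{\epsilon}{16}\,Q^{\nu-a^2/V}\exp(-a\ell^{2/3})\to\infty .$$

Hence $P(\mathcal E)\to0$, uniformly over all procedures. The supremum of the admissible values of $a$ is $c_{\rm seq}(\tau)$. □

**Proof of Theorem 2.3.** (i) The lower bound is contained in Theorem 2.2. For the upper bound, note that $\rho_s\ge\log Q_{s-2}\ge\ell$ for $s\ge2$, by induction. Every shell that has a cell meeting $[-T,T]$ therefore satisfies

$$\bar r_b\le C\Big(1+\frac{\log T}\ell\Big)\le\frac{C\log Q_{s-2}}\ell\le\rho_s .$$

After $s$ rounds each such shell is abandoned or has all its cells closed. Stopping the procedure of Theorem 2.2 at that point does not change the estimator on $[-T,T]$.

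(ii) For the upper bound, use the design (1.1) and project $\tilde f_0(x)$ on $[-M/2,M/2]$. The error never exceeds $3M/2$.

On a cell with $\iota_k=J$ we have $|f^{(m)}|\le\eta\Psi$, so the error there is at most $M/2+\eta\Psi$. By Lemma 3.2 there are at most $Q$ other cells. On these the error is at most $M/2+|\tilde f_0-f^{(m)}|$. By Lemmas 3.1 and 3.2, the maximum of the last term over these cells is $O_P(\Psi)$, uniformly in $f$. The maximal risk is thus at most $w(1)+o(1)$.

For the lower bound we may assume that $Q_{s+1}\le T<\infty$. Take $\delta=1/2$. Let $\hat G(t)$ be the multiple of $(it)^m\cosh^{-2}\gamma t$ for which $G^{(m)}(0)=M$. Then $G$ is a fixed real Schwartz function in $\mathcal A_\gamma(L)$, and $\|G\|_2^2\le L$.

Let $u$ be uniform on $B$. Write $\mathbf P$ for the joint law of $u$ and data drawn from $P_{G^\circ(\cdot-u)}$. Write $\mathbf P_0$ for their joint law when the data are drawn from $P_0$, independently of $u$.

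Let $I_t$ be the part of $I(u)$ contributed by the first $t$ rounds, and let $\Lambda_t$ be the likelihood ratio of those rounds. Since $\Lambda_t^2e^{-I_t}$ is the likelihood ratio for $2G^\circ(\cdot-u)$, it has $\mathbf P_0$-mean one. By the Cauchy–Schwarz inequality, every event $F$ determined by $u$ and the first $t$ rounds satisfies

$$\mathbf P(F\cap\{I_t\le D\})\le e^{D/2}\,\mathbf P_0(F)^{1/2}.\tag{3.14}$$

The variable $I_{t+1}$ is determined by $u$ and the first $t$ rounds. By (3.7), its $\mathbf P_0$-mean is at most $2Q$. Put $D_0=0$ and $D_{t+1}=Q^2e^{2D_t}$. Then (3.14) and Markov's inequality give

$$\mathbf P\{I_{t+1}>D_{t+1},\ I_t\le D_t\}\le(2/Q)^{1/2}e^{-D_t/2}.$$

Since $I_0=0$, summation over $t$ shows that $\mathbf P\{I_s>D_s\}\le2(2/Q)^{1/2}$ for every $s$.

Next, $D_t\le Q_t/4$ for all $t$. Indeed, if this holds for $t$, then $D_{t+1}\le Q^2Q_{t+1}^{1/2}\le Q_{t+1}/4$, because $Q_{t+1}\ge e^Q\ge16Q^4$. Consequently $e^{D_s}\le Q_{s+1}^{1/4}\le T^{1/4}$.

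Fix $a<M/2$, and let $F=\{\|\bar f-G^{(m)}(\cdot-u)\|_T\le a\}$. Translates of $G^{(m)}$ centred in different cores are at distance at least $M-o(1)>2a$. So, for given data, $F$ can occur for $u$ in at most one core, and $\mathbf P_0(F)\le1/n\le T^{-1/2}$. Applying (3.14) with $t=s$ and $D=D_s$, we obtain

$$\mathbf P(F)\le2(2/Q)^{1/2}+T^{-1/8}\to0 .$$

By Lemma 3.3, the probability of $F$ also tends to zero when the data are drawn from $P_{G(\cdot-u)}$, and $G(\cdot-u)\in\mathcal A_\gamma(L)$ for every $u$. The minimax risk is therefore at least $w(2a/M)-o(1)$. Letting $a\uparrow M/2$ proves (ii). □
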